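\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hG}{\widehat{\Gamma}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\spn}{span}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Sharp Sixth-Root Barrier for the Step Size of FAST-PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
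Principal Component Analysis (PCA) of data held by the nodes of a network can be carried out without an inner consensus loop by the FAST-PCA algorithm of Gang and Bajwa. Its guarantee asks for a step size proportional to the smallest eigengap. One might hope that a step size depending only on the network and the largest eigenvalue $\lambda_1$ is enough. This paper shows that it is not, and determines how far the step size can be raised. On every connected network with at least three nodes we construct data for which the $K$th estimate, $K\ge2$, converges linearly to a wrong direction from an open set of starting points. In two dimensions the probability of this event under a random orthonormal start can be arbitrarily close to one. The failure occurs at step sizes of order $(\gamma/\lambda_1)(\lambda_K/\lambda_1)^{1/6}$, where $\gamma$ is the spectral gap of the network. We prove that below this order the algorithm succeeds from almost every start, with constants independent of the dimension. The exponent is $1/6$ on all networks except the equally weighted complete graphs. There it is $1/8$, and for two nodes it is $0$.
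\end{abstract}

\section{Introduction}
Principal Component Analysis (PCA) replaces correlated features by a few uncorrelated ones, which requires the leading eigenvectors of a covariance matrix. When the samples are spread over a network with no server, these eigenvectors have to be found through messages between neighbors. The number of such exchanges is then the main cost.

FAST-PCA~\cite{fastpca} uses one exchange per iteration and no orthonormalization. It applies gradient tracking~\cite{next,quli} to Krasulina's rule~\cite{krasulina}, with a deflation term in the style of Sanger~\cite{sanger}. Let $\lambda_1>\dots>\lambda_K>\lambda_{K+1}$ be the leading eigenvalues, let $\Delta$ be the smallest gap among them, and let $\beta$ be the second largest absolute eigenvalue of the weight matrix. Global linear convergence is stated in~\cite{fastpca} for step sizes
\begin{equation}\label{eq:old}
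\alpha<\frac{\Delta}{(K+5)(K+6)}\Big(\frac{1-\beta}{9\lambda_1}\Big)^2 .
\end{equation}
With $\kappa=\lambda_1/\Delta$, such a step costs order $\kappa^2$ iterations per digit of accuracy. The centralized rule tolerates steps of order $1/\lambda_1$ and needs order $\kappa$ iterations. In the experiments of~\cite{fastpca} the distributed algorithm performs much like a centralized one. This suggests that the dependence of \eqref{eq:old} on the smaller eigenvalues could be removed entirely.

We show that a definite part of it has to stay. Gradient tracking is exact when the iterates come to rest. The deflated Krasulina field, however, can shrink an iterate to zero while its direction converges, and the algorithm returns only the direction. Along such an orbit the relative tracking error never dies out, and it can hold the direction at a wrong value forever.

\subsection{Relation to Prior Work}
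The closest work is~\cite{fastpca}, which gives no necessary condition on the step size. Our examples use steps larger than \eqref{eq:old}, so they do not contradict its theorems. Nor do we use those theorems. Their proofs rely on a one-step contraction toward the target eigenvector, which cannot hold near a lower eigenvector because that is also a fixed point. We prove the convergence statement that we need from the beginning.

Among other methods, DeEPCA~\cite{deepca} and the accelerated power method of Agui\'e, Even and Massouli\'e~\cite{aguie} find the principal subspace with several gossip rounds and a QR factorization per iteration. Up to logarithms they need at most order $\kappa$ and $\sqrt\kappa$ iterations, respectively. The tightness examples in~\cite{aguie} use adversarial noise, whereas the error in our examples is produced by the algorithm itself in exact arithmetic. Tracking methods on or near the Stiefel manifold~\cite{chen,sun} converge to stationary points, with a local linear rate under a Polyak--\L{}ojasiewicz condition~\cite{sun}. Saddle avoidance for gradient tracking is studied in~\cite{daneshmand}. The limits that we construct are not stationary points of the PCA objective at all. Closer in spirit is the work of Sidorenko and Thunberg~\cite{sidorenko}, who find attracting relative equilibria for consensus on spheres over directed graphs. Our networks are undirected and the mechanism is different. We know of no earlier example of this failure of FAST-PCA.

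We use several established ideas. The reduction to an invariant manifold is Hadamard's graph transform~\cite{hps}. Gradient tracking is treated as a slow--fast system in~\cite{carnevale}, and refined contraction estimates for its consensus part appear in~\cite{koloskova,alghunaim}. Proving almost-everywhere convergence by means of an expanding density is due to Rantzer~\cite{rantzer}; see~\cite{karabacak} for discrete time.

\subsection{Our Contributions}
Write $\mu=\lambda_K/\lambda_1$ and let $\gamma\ge(1-\beta)/2$ be the spectral gap defined in Section~\ref{sec:problem}. For a network of $M$ nodes, put
\begin{equation}\label{eq:nu}
\nu=\begin{cases}
\infty,& M=2,\\
4,& M\ge3 \text{ and the graph is complete with equal edge weights},\\
3,&\text{otherwise}.
\end{cases}
\end{equation}
We give 1) instances on every network with $M\ge3$ for which a step of order $\gamma\mu^{1/(2\nu)}/\lambda_1$ drives the $K$th estimate to a prescribed wrong direction (Theorem~\ref{thm:trap}), 2) a proof that a constant factor smaller step is safe for every instance (Theorem~\ref{thm:safe}), and 3) the resulting worst-case iteration count (Corollary~\ref{cor:rate}). On a fixed network with $\nu=3$, the best condition that can replace \eqref{eq:old} yields order $\kappa^{7/6}$ iterations per digit.

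These are worst-case statements about this algorithm, and the hard instance is tuned to the step size. The constants depend on $M$ and $K$, and in the lower bound also on the shape of the network, but not on the dimension. Theorem~\ref{thm:trap} covers both orthonormal starts and independent random unit columns. Theorem~\ref{thm:safe} is proved for the latter.

\subsection{Notation and Organization}
We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\|\cdot\|_\infty$ for the supremum over the unit sphere. A tilde denotes normalization, $\tx=x/\|x\|$. For arrays indexed by the nodes, $\bar a=\frac1M\sum_i a_i$, $\langle a,b\rangle=\frac1M\sum_i a_ib_i$ and $|a|=\max_i\|a_i\|$. Products $a\circ b$ and squares $a^2$ are entrywise. Matrices of size $M\times M$ act on the node index, and $\Pi=I-\one\one^T/M$. Unless stated otherwise, constants in $O(\cdot)$ and small constants $c>0$ depend only on $M$ and $K$.

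Section~\ref{sec:problem} states the problem and Section~\ref{sec:construction} gives the construction. Section~\ref{sec:analysis} proves the theorems and Section~\ref{sec:conclusion} concludes. The lemmas are proved in the appendices.

\section{Problem Description}\label{sec:problem}
The network is described by a symmetric doubly stochastic matrix $W\in\R^{M\times M}$, $M\ge2$, whose graph is connected. The eigenvalues of $\Gamma=(I-W)/2$ lie in $[0,1]$. Let $\gamma$ be the smallest positive one and put $\hG=\Gamma/\gamma$. Inverses involving these matrices are taken on $\one^\perp$. Scaling all edge weights changes $\gamma$ but not $\hG$. Note that $\nu=3$ exactly when $\hG\ne\Pi$.

Node $i$ holds a positive semidefinite matrix $C_i\in\R^{d\times d}$. As in~\cite{fastpca}, the global covariance is $C=\sum_iC_i$. It has orthonormal eigenvectors $q_l$ and eigenvalues $\lambda_1>\dots>\lambda_K>\lambda_{K+1}\ge\dots\ge0$, where $\lambda_{d+1}=0$. Node $i$ keeps an estimate $x_{i,k}$ of $q_k$ for each $k\le K$ and forms the pseudo-gradient
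\begin{equation}\label{eq:h}
h_{i,k}=\Big(I-\sum_{p<k}\tx_{i,p}\tx_{i,p}^T\Big)C_ix_{i,k}-(\tx_{i,k}^TC_i\tx_{i,k})\,x_{i,k}.
\end{equation}
Stacked over the nodes, the $k$th column of FAST-PCA evolves by
\begin{equation}\label{eq:alg}
x^{(t+1)}=(I-\Gamma)x^{(t)}+\alpha s^{(t)},\qquad
s^{(t+1)}=(I-\Gamma)s^{(t)}+h^{(t+1)}-h^{(t)},\qquad s^{(0)}=h^{(0)}.
\end{equation}
All nodes start from the same $d\times K$ matrix $X_{\rm init}$ with unit columns. A run \emph{succeeds} if $\tx_{i,k}^{(t)}\to\pm q_k$ for all $i$ and $k$. ``Almost every start'' refers to independent uniformly distributed columns.

Fix $W$, $K$ and the spectrum of $C$. We call $\bar\alpha$ a \emph{safe cap} if, for every $\alpha\le\bar\alpha$ and all local matrices whose sum has this spectrum, the run succeeds from almost every start. Condition \eqref{eq:old} proposes a cap of this kind, and we ask how large one can be. We measure the step size by
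\[
\eps=\alpha\lambda_1/\gamma .
\]

\section{Proposed Construction}\label{sec:construction}
We first explain the scaling informally, for $d=K=2$ and $\lambda_1=1$. Suppose that the first column has converged. If $\mu=0$, then \eqref{eq:h} is a nonpositive multiple of $x_{i,2}$, so the second column shrinks without turning. The local shrinking rates differ, so the nodes hold vectors of slightly different lengths. For $\mu>0$ the off-diagonal entries of the $C_i$ can be of order $\sqrt\mu$. They sum to zero, but the unequal lengths spoil this cancellation. The result is a drift of order $\eps^2\sqrt\mu$, which competes with a signal of order $\mu$. We shall see that the leading term of the drift preserves a measure and cannot trap anything. The first term that can do so has order $\eps^\nu\sqrt\mu$. We therefore make the leading term small enough to balance this one at a chosen angle.

For $a\in\R^M$ and an array $b$ with $\bar b=0$, define
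\begin{equation}\label{eq:ell}
\ell_2(a,b)=2\bar a\langle a,\hG^{-2}b\rangle,\qquad
\ell_3(a,b)=4\bar a^2\langle a,\hG^{-3}b\rangle,\qquad
\ell_4(a,b)=3\bar a^2\langle(\Pi a)^2,b\rangle .
\end{equation}
Let $M\ge3$ and $2\le K\le d$. Fix $a^0\in\R^M$ with positive entries that sum to $1/(K-1)$. If $\nu=3$, choose it so that $\Pi a^0$ is neither zero nor an eigenvector of $\hG$. If $\nu=4$, choose it with at least three distinct entries. In both cases $\ell_2(a^0,\cdot)$ and $\ell_\nu(a^0,\cdot)$ are linearly independent on $\one^\perp$. Hence for a small $c_0>0$ there are $b',b''\in\one^\perp$ with
\[
\ell_2(a^0,b')=0,\qquad \ell_\nu(a^0,b')=c_0,\qquad \ell_2(a^0,b'')=-c_0,\qquad |b_i'|+|b_i''|\le\sqrt{a_i^0/M}.
\]
Given an angle $\varphi\in(0,\pi/2)$, a step with $\eps\le1$, and $0<\mu\le1/(2K)$, put $b^0=b'+(\eps\cos^2\varphi)^{\nu-2}b''$ and
\begin{equation}\label{eq:instance}
C_i=\frac1M\operatorname{diag}\Big(1,\frac12,\dots,\frac1{K-2}\Big)\ \oplus\
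\begin{bmatrix}a_i^0&\sqrt\mu\,b_i^0\\ \sqrt\mu\,b_i^0&\mu/M\end{bmatrix}\ \oplus\ 0_{d-K}.
\end{equation}
The first block is absent when $K=2$. These matrices are positive semidefinite, and
\begin{equation}\label{eq:spectrum}
C=\operatorname{diag}\big(1,\tfrac12,\dots,\tfrac1{K-1},\mu,0,\dots,0\big).
\end{equation}
For example, on the path with three nodes and equal edge weights, with $K=2$, one may take
\[
a^0=\big(\tfrac12,\tfrac14,\tfrac14\big),\qquad b^0=\tfrac1{50}(-4,9,-5)+\tfrac{\eps\cos^2\varphi}{225}(-1,0,1).
\]

\section{Convergence Analysis}\label{sec:analysis}
We first reduce each column of the algorithm to a map of the sphere and compute its drift. The same formula then gives both theorems. Throughout, $\eps$ is below a sufficiently small constant.

\subsection{Auxiliary Results}
Fix a column $k$. For a parameter $\theta=(E_i,G_i)_{i\le M}$ consisting of $d\times d$ matrices, let $|\theta|$ be their largest operator norm and put
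\[
H_i(x)=E_ix-r_i(x)\,x,\qquad r_i(x)=\tx^TG_i\tx .
\]
Then $\alpha h_{i,k}^{(t)}=\gamma H_i(x_{i,k}^{(t)})$ for the parameter $\theta_t$ given by
\[
G_i=\frac{\alpha}{\gamma}C_i,\qquad E_i=\Big(I-\sum_{p<k}\tx_{i,p}^{(t)}\tx_{i,p}^{(t)T}\Big)G_i .
\]
It satisfies $|\theta_t|\le K\eps$ and depends only on the earlier columns.

Write $x_i=y+\xi_i$ with $\bar\xi=0$. By \eqref{eq:alg}, $s-h$ has mean zero, so we may put $\zeta=2\alpha\Gamma^{-1}(s-h)$ and $\eta=(\xi,\zeta)$. With $H=(H_i(x_i))_i$, and with $+$ marking the next iterate, \eqref{eq:alg} becomes
\begin{equation}\label{eq:sys}
y^+=y+\gamma\langle\one,H\rangle,\qquad \eta^+=A\eta+\gamma BH,\qquad
A=\begin{bmatrix}I-\Gamma&\Gamma/2\\0&I-\Gamma\end{bmatrix},\quad B=\begin{bmatrix}\Pi\\-2\Pi\end{bmatrix},
\end{equation}
and $\eta^{(0)}=0$. On an eigenspace of $\Gamma$ with eigenvalue $g\ge\gamma$, the norm of $A$ is at most $1-g+g/2$. Hence $\|A\|\le1-\gamma/2$. We write $\bar H(y)=\frac1M\sum_iH_i(y)$ for the centralized field.

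\begin{lemma}\label{lem:manifold}
There is $\eps_0=\eps_0(M)>0$ such that, for $|\theta|\le\eps_0$, system \eqref{eq:sys} with constant parameter $\theta$ has an invariant graph $\eta=\Phi(y;\theta)$. The map $\Phi$ is positively homogeneous of degree one and $\frac14$-Lipschitz in $y$. Its derivatives in $(y,\theta)$ up to order four are $O(1)$ on $\|y\|=1$. Write $y^+=y+\gamma R(y)$ for the motion on the graph and $f(y)=y^+/\|y^+\|$. Then the following hold.
\begin{enumerate}
\item[(a)] On the graph, $\|\xi\|\le\|\bar H(y)\|$ and $\|R(y)-\bar H(y)\|=O(|\theta|)\,\|\bar H(y)\|$.
\item[(b)] If a subspace contains $y$ and the ranges of all $E_i$, then it contains $R(y)$ and all blocks of $\Phi(y)$. On this subspace, $\Phi$ is the graph of the restricted system.
\item[(c)] For varying parameters $|\theta_t|\le\eps_0$ and $\eta^{(0)}=0$, we have $\eta^{(t)}=\Phi_t(y^{(t)})$ and $\ty^{(t+1)}=f_t(\ty^{(t)})$, with maps that do not depend on $y^{(0)}$. Each $\Phi_t$ is homogeneous and $\frac14$-Lipschitz, and $\|\Phi_t\|_\infty=O(\sup_j|\theta_j|)$. The $f_t$ are diffeomorphisms of the sphere, bounded in $C^2$. With $\dd_t=\|\Phi_t-\Phi(\cdot\,;\theta)\|_\infty$,
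\begin{equation}\label{eq:track}
\dd_{t+1}\le(1-\gamma/4)\,\dd_t+O(\gamma|\theta_t-\theta|),\qquad
\|f_t-f\|_\infty=O(\gamma|\theta_t-\theta|+\gamma|\theta|\dd_t).
\end{equation}
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:manifold}. In particular no iterate vanishes, and
\begin{equation}\label{eq:nodes}
\|\tx_i^{(t)}-\ty^{(t)}\|=O\big(\dd_t+\|\bar H(\ty^{(t)})\|\big).
\end{equation}

Let $V=\spn\{q_l: l\ge k,\ \lambda_l>0\}$, let $Q$ be the orthogonal projection onto $V$, and let $U=V^\perp$. Every $C_i$ vanishes on $\ker C$. So if the earlier columns succeed, $\theta_t$ converges to $\theta=(QG_i,G_i)_i$. From now on $f$ refers to this limit.

Split $y=u+v$ with $u\in U$ and $v\in V$. For $u\ne0$ we use the coordinates
\[
e=\frac{u}{\|u\|},\qquad w=\frac{v}{\|u\|},\qquad\text{and write}\qquad \rho=\frac1{1+\|w\|^2}.
\]
By Lemma~\ref{lem:manifold}(b), the $U$-component of $x_i$ on the graph is a multiple $c_iu$ of $u$. Comparing $\Phi(y)$ with $\Phi(v)$, whose blocks lie in $V$, gives $|c_i-1|\le\frac14$. Hence
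\begin{equation}\label{eq:u}
u^+=\Big(1-\frac\gamma M\sum_ic_i\,r_i(x_i)\Big)u .
\end{equation}
Thus $f$ preserves $e$ and acts as $w^+=w+\gamma\Psi(w)$. The map $\Psi$ depends on the data only through
\[
a_i=e^TG_ie,\qquad b_i=QG_ie\in V,\qquad D_i=QG_i|_V .
\]
Since $U$ is invariant under $C$ and each $G_i$ is positive semidefinite,
\begin{equation}\label{eq:psd}
\bar b=0,\qquad |a|,|D|\le\eps,\qquad |b|^2\le\eps|D|,\qquad |D|\le M\tr\bar D .
\end{equation}

To describe $\Psi$, consider for small $m\in\mathbb{C}^M$ the equations
\begin{equation}\label{eq:scalar}
\sigma=\langle m,\one+\xi\rangle,\qquad \xi=\sigma(\sigma+\hG)^{-2}\Pi\big(m\circ(\one+\xi)\big).
\end{equation}
Since $\hG\succeq I$ on $\one^\perp$, the right sides define a contraction of $\{|\sigma|\le\frac14,\ \|\xi\|\le\frac12\}$ when $|m|\le c$. The solution $\sigma(m)$ and the function $\psi(m)=\gamma^{-1}\log(1+\gamma\sigma(m))$ are therefore analytic and bounded on this ball, uniformly in $W$.

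\begin{lemma}\label{lem:drift}
Put $F(w)=\psi'(-\rho a)b=\sum_i\partial_i\psi(-\rho a)\,b_i$. Then $\Psi(w)=F(w)+\bar Dw+\Omega(w)$, where for all $w\in V$
\[
\sqrt\rho\,\|\Omega\|+\|\partial_w\Omega\|=O(|b|^2+\eps|D|),\qquad \|\partial_w\Omega\|_*=O(|b|^2+\eps\tr\bar D).
\]
\end{lemma}

\begin{lemma}\label{lem:expand}
There are functions $\chi$ and $\cE$, analytic and $O(1)$ on a complex ball $|a|\le c$, such that $\chi(0)=1$ and, whenever $\bar b=0$,
\[
\psi'(-a)b=\chi(a)\,\ell_2(a,b)+\cE(a)b .
\]
If $\nu<\infty$, then $\cE(a)b=\ell_\nu(a,b)+O(|a|^{\nu+1}|b|)$. If $\nu=\infty$, then $\cE=0$.
\end{lemma}
These are proved in Appendices~\ref{app:drift} and~\ref{app:expand}. Together they give
\begin{equation}\label{eq:F}
F(w)=\rho^2\chi(\rho a)\,\ell_2(a,b)+\cE(\rho a)b .
\end{equation}
By Cauchy's estimates, the expansions of $\chi(\rho a)$ and $\cE(\rho a)$ may be differentiated in $\rho$.

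\subsection{Analysis of the Construction}
In this subsection constants may also depend on $\hG$, $\varphi$ and the tolerance $\delta$ below. The next lemma, proved in Appendix~\ref{app:tail}, bounds the total effect of the earlier columns once they are near their limits.

\begin{lemma}\label{lem:tail}
Consider instance \eqref{eq:instance}. Suppose that at some time $T$ we have $\|\ty_k^{(T)}-q_k\|\le\delta'$ for all $k<K$, where $\delta'+\eps\le c$. Then $\tx_{i,k}^{(t)}\to q_k$ linearly for all $i$ and all $k<K$. For column $K$, both $\dd_t$ and $\|f_t-f\|_\infty$ tend to zero linearly, and $\sum_{t\ge T}\|f_t-f\|_\infty=O(\delta'+\eps)$.
\end{lemma}

\begin{theorem}\label{thm:trap}
Let $M\ge3$, $2\le K\le d$, $\varphi\in(0,\pi/2)$ and $\delta>0$. There are $c_1,c_2>0$, depending only on $\hG,K,\varphi,\delta$, and an open set $\cU$ of starts with the following property. Suppose that
\[
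c_1\,\gamma\,\mu^{1/(2\nu)}\le\alpha\le c_2\,\gamma ,
\]
and run FAST-PCA on instance \eqref{eq:instance} from any start in $\cU$. Then at every node the first $K-1$ normalized columns converge to the correct eigenvectors, while the $K$th converges linearly to a vector within $\delta$ of
\[
\pm(\cos\varphi\;q_{K-1}+\sin\varphi\;q_K).
\]
The set $\cU$ contains an orthonormal start and does not depend on $\alpha$, $\mu$ or $\gamma$. If $d=K=2$, it can be chosen with probability at least $p(\varphi)-\delta$, both for a uniformly random orthonormal start and for independent uniform columns. Here $p(\varphi)\ge\frac12$, and $p(\varphi)\to1$ as $\varphi\to\pi/2$.
\end{theorem}

\begin{proof}
Here $\lambda_1=1$, so taking $c_1$ large and $c_2$ small makes $\eps$, $\mu$ and $\sqrt\mu/\eps^\nu$ as small as we wish.

\emph{Step 1: the drift of column $K$.} We have $V=\spn\{q_K\}$, so $w$ is a scalar. Let $e$ be near $q_{K-1}$ and put $\varsigma=e^Tq_{K-1}$. Then
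\[
a=\eps a^e,\qquad b=\eps\sqrt\mu\,\varsigma\,b^0,\qquad D_i=\eps\mu/M,
\]
where $a^e$ is $\varsigma^2a^0$ plus a multiple of $\one$ of size $O(\|e-q_{K-1}\|)$. Since $\Pi a^e=\varsigma^2\Pi a^0$, definition \eqref{eq:ell} gives
\[
\ell_j(a^e,b^0)=\big(1+O(\|e-q_{K-1}\|)\big)\,\ell_j(a^0,b^0).
\]
By construction, $\ell_2(a^0,b^0)=-c_0(\eps\cos^2\varphi)^{\nu-2}$ and $\ell_\nu(a^0,b^0)=c_0+O(\eps)$. Also $\bar Dw+\Omega=O(\eps\mu)$ in $C^1$ on bounded intervals. So on every bounded interval \eqref{eq:F} gives, in $C^1$,
\begin{equation}\label{eq:trap}
\Psi(w)=c_0\eps^{\nu+1}\sqrt\mu\,\Big[P(w)+O\Big(\eps+\|e-q_{K-1}\|+\frac{\sqrt\mu}{\eps^\nu}\Big)\Big],\qquad
P(w)=\rho^2\big(\rho^{\nu-2}-(\cos^2\varphi)^{\nu-2}\big).
\end{equation}
Put $w_0=\tan\varphi$. Then $P>0$ for $|w|<w_0$, $P<0$ for $|w|>w_0$, and $P'(w_0)<0$.

Let $J\subset(-w_0,\infty)$ be a compact interval with $w_0$ in its interior. When the error in \eqref{eq:trap} is small, the bracket has a unique zero $w_*(e)$ in $J$, which is close to $w_0$. Moreover, the ratio of the bracket to $w_*(e)-w$ lies between two positive constants on $J$. Therefore, for $w\in J$, the point $w^+$ lies between $w$ and $w_*(e)$, and
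\begin{equation}\label{eq:contract}
|w^+-w_*(e)|\le(1-c\gamma\eps^{\nu+1}\sqrt\mu)\,|w-w_*(e)| .
\end{equation}

\emph{Step 2: the initial phase.} By Lemma~\ref{lem:manifold}(c), $\|\xi\|=O(\eps)\|y\|$ for every column at all times. Let $C^0$ be \eqref{eq:spectrum} with $\mu=0$. By \eqref{eq:sys}, the normalized means follow an Euler scheme with step $\alpha/M$ for the smooth flow
\[
\dot y_k=(I-y_ky_k^T)\Big(I-\sum_{p<k}y_py_p^T\Big)C^0y_k,\qquad k\le K,
\]
on a product of spheres, with an error $O(\eps+\mu)$ in the vector field. By Gronwall's inequality they approach this flow on bounded time intervals as $\eps,\mu\to0$, uniformly in the start.

Take a \emph{reference start} with $y_k=q_k$ for $k\le K-2$,
\[
y_{K-1}=\cos\omega\;q_{K-1}+\sin\omega\;q_K,\quad|\omega|<\pi/2,\qquad y_K=\frac{q_{K-1}+wq_K}{\sqrt{1+w^2}}.
\]
The flow preserves this form. After time is rescaled by $K-1$, it reads
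\[
\dot\omega=-\sin\omega\cos\omega,\qquad \dot w=-\sin\omega\cos\omega-w\sin^2\omega .
\]
So $\omega\to0$ and $w\cos\omega-\sin\omega$ is conserved. Hence $w$ tends to the initial value of this quantity, which we call $w_\infty$. Call the reference start \emph{bad} if $w_\infty>-w_0$. For an orthonormal start, $w=-\cot\omega$ and $w_\infty=-1/\sin\omega$, so those with $\omega<0$ are bad.

\emph{Step 3: trapping.} Fix a bad reference start. Choose compact intervals $J'\subset\operatorname{int}J$ and $J\subset(-w_0,\infty)$ such that $w_0$ and $w_\infty$ lie in the interior of $J'$. Let $\delta'$ be small. By Step 2 there is a neighborhood of the reference start such that, for all small $\eps$ and $\mu$, every run from it has a time $T$ at which
\[
\|\ty_k-q_k\|\le\delta'\ \ (k<K),\qquad \|e-q_{K-1}\|\le\delta',\qquad w\in J'.
\]
Here $(e,w)$ are the coordinates of column $K$.

While $w\in J$ and $e$ is near $q_{K-1}$, the map $f$ preserves $e$. It also does not increase the distance from $w$ to $J'$, because $w_*(e)\in J'$. By Lemma~\ref{lem:tail}, the deviations of $f_t$ from $f$ after time $T$ sum to $O(\delta'+\eps)$. By induction on $t$, we therefore have $w^{(t)}\in J$ and $\|e^{(t)}-q_{K-1}\|=O(\delta'+\eps)$ for all $t\ge T$.

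The deviations tend to zero linearly, so $e^{(t)}$ converges linearly to some $e_\infty$. By \eqref{eq:contract} and the smoothness of $f$, $w^{(t)}$ converges linearly to $w_*(e_\infty)$. Since $\dd_t\to0$ linearly, each $\tx_{i,K}^{(t)}$ also converges linearly, to a limit within $O(\eps)$ of that of $\ty_K^{(t)}$. For small $\delta'$, $\eps$ and $\sqrt\mu/\eps^\nu$, this limit is within $\delta$ of $\cos\varphi\,q_{K-1}+\sin\varphi\,q_K$.

\emph{Step 4: the probability.} Changing the sign of an initial column changes only the sign of that column. If $d=K=2$, then under either law the start is almost surely a reference start up to such signs. The reflection $q_2\mapsto-q_2$ preserves both laws and negates $w_\infty$. So under either law the probability that $w_\infty>-\tan\varphi$ is at least $\frac12$, and it tends to $1$ as $\varphi\to\pi/2$. Let $p(\varphi)$ be the smaller of the two probabilities. Take a compact set of starts that are bad up to signs, with probability at least $p(\varphi)-\delta$ under both laws, and cover it by finitely many neighborhoods from Step 3.
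\end{proof}

For small $\varphi$, the algorithm thus returns nearly the same vector twice, and in two dimensions it does so from about half of all starts. In all these runs \eqref{eq:u} shows that the unnormalized $K$th column tends to zero, which the final normalization conceals.

\subsection{Sharpness of the Exponent}
\begin{theorem}\label{thm:safe}
There is $c_3>0$, depending only on $M$ and $K$, such that the following holds for every instance in every dimension. If
\[
\alpha\le c_3\,\frac{\gamma}{\lambda_1}\Big(\frac{\lambda_K}{\lambda_1}\Big)^{1/(2\nu)},
\]
then FAST-PCA succeeds from almost every start, and $\limsup_t\|\tx_{i,k}^{(t)}\mp q_k\|^{1/t}\le1-\alpha\Delta/(2M)$ for all $i$ and $k$.
\end{theorem}

\begin{proof}
We use induction on $k$. Fix the first $k-1$ initial columns so that the conclusion holds for them. By Fubini's theorem it suffices to treat almost every $y^{(0)}$ for column $k$. By \eqref{eq:track}, $\dd_t$ and $\|f_t-f\|_\infty$ decay at the stated rate. The maps are bounded in $C^2$, so $f_t\to f$ in $C^1$. Since the $f_t$ are diffeomorphisms, a null set of positions at any time comes from a null set of starts. We write $y_t=\ty^{(t)}$. If $U=\{0\}$, Steps 1--3 are not needed.

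\emph{Step 1: $f$ expands a measure on $\{u\ne0\}$.} For fixed $e$, put
\[
\varpi(w)=\frac1{\rho^2\chi(\rho a)},\qquad \tau=\tr\bar D\ge\frac{\eps\mu}{M}.
\]
By \eqref{eq:psd}, all the error terms in Lemma~\ref{lem:drift} are $O(\eps\tau)$. The matrix $\partial_wF$ has rank at most one and norm $O(|b|)$, and $\|\bar D\|_F^2\le\eps\tau$. Together with $\|\partial_w\Omega\|_F^2\le\|\partial_w\Omega\|\,\|\partial_w\Omega\|_*$, this gives $\|\partial_w\Psi\|_F^2=O(\eps\tau)$. For $\|X\|\le\frac12$ we have $|\log\det(I+X)-\tr X|\le\|X\|_F^2$. Hence
\[
\gamma^{-1}\log\det(I+\gamma\,\partial_w\Psi)=\tau+\dv F+O(\eps\tau).
\]
Next, $\nabla\log\varpi$ is a scalar multiple $(4+O(\eps))\rho w$ of $w$, so $\nabla\log\varpi\cdot\bar Dw\ge0$. The Hessian of $\log\varpi$ is $O(\rho)$. Also $\rho\|\Psi\|^2=O(|b|^2+|D|^2)$, which is both $O(\eps^2)$ and $O(\eps\tau)$. Hence
\[
\gamma^{-1}\log\frac{\varpi(w^+)}{\varpi(w)}\ge\nabla\log\varpi\cdot F-O(\eps\tau).
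\]
So the Jacobian $\mathcal J$ of $w\mapsto w^+$ with respect to $\varpi\,dw$ satisfies
\[
\gamma^{-1}\log\mathcal J\ge(1-O(\eps))\,\tau+\varpi^{-1}\dv(\varpi F).
\]
By \eqref{eq:F},
\[
\varpi F=\ell_2(a,b)+\frac{\cE(\rho a)b}{\rho^2\chi(\rho a)} .
\]
The first term does not depend on $w$. The second is zero if $\nu=\infty$, and otherwise its derivative in $\rho\in(0,1]$ is $O(\eps^\nu|b|)$. Since $\|\nabla\rho\|\le1$ and $|b|=O(\sqrt{\eps\tau})=O(\tau/\sqrt\mu)$, we obtain
\[
\gamma^{-1}\log\mathcal J\ge\big(1-O(\eps)-O(\eps^\nu/\sqrt\mu)\big)\tau\ge\tau/2
\]
for small $c_3$. As $f$ preserves $e$, $\mathcal J$ is also the Jacobian of $f$ with respect to $\varpi\,de\,dw$.

\emph{Step 2: the unit sphere of $V$ attracts a neighborhood.} Let $\bar r$ be the mean of the $r_i(x_i)\ge0$ on the graph. By \eqref{eq:u}, $f$ multiplies $\|u\|$ by at most the continuous function
\[
\frac{1-\frac34\gamma\bar r}{\|y+\gamma R(y)\|}.
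\]
Let $y\in V$ be a unit vector and put $r=y^T\bar Gy>0$. Lemma~\ref{lem:manifold}(a) gives $\|\xi\|\le\|\bar Gy\|\le\sqrt{\eps r}$. Since $\|x_i\|\le\frac54$ and $x_i^TG_ix_i\ge\frac12y^TG_iy-\eps\|\xi_i\|^2$, we get $\bar r\ge r/4$. Each $x_i$ lies in $V$, so $x_i^TH_i(x_i)=0$ and $\|H_i(x_i)\|\le\|G_ix_i\|=O(\sqrt{\eps r})$. Therefore
\[
y^TR(y)=-\frac1M\sum_i\xi_i^TH_i(x_i)=O(\eps r).
\]
The multiplier at $y$ is thus at most $(1-\frac3{16}\gamma r)/(1-O(\gamma\eps r))<1$. By compactness it stays below a constant less than $1$ on $\{\|u\|\le u_0\}$, for some $u_0>0$ that depends on the instance. Hence an orbit that visits this set at a late enough time stays there, and its $U$-component tends to zero linearly.

\emph{Step 3: almost every orbit makes such a visit.} The measure of Step 1 is finite on the compact set $\{\|u\|\ge u_0\}$. For large $t$, the Jacobians of the $f_t$ on this set exceed a fixed number greater than one. Consider the points that stay in the set from a large time $T$ on. Their successive images have bounded measure, and each step multiplies that measure by at least this number. So they form a null set.

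\emph{Step 4: approach to an eigenspace.} Let $r(y)=\ty^T\bar G\ty$. At a unit vector $y\in V$ we have $\nabla r=2\bar H(y)$, and the Hessian of $r$ is $O(\eps)$ nearby. Lemma~\ref{lem:manifold}(a) gives
\[
r(f(y))\ge r(y)+\gamma\|\bar H(y)\|^2 .
\]
By Steps 2 and 3, almost every orbit satisfies this inequality up to summable errors. So $r(y_t)$ converges and $\bar H(y_t)\to0$. Thus $y_t$ approaches the unit sphere $\Sigma$ of one eigenspace of $\bar G|_V$, with eigenvalue $\hat\lambda$ say, and $y_{t+1}-y_t\to0$.

Put $S=Q\bar G-\hat\lambda I$. This matrix is symmetric, vanishes on $\Sigma$, and has norm at most $\eps$. It is the derivative of $\bar H$ at every point of $\Sigma$. By Lemma~\ref{lem:manifold}(a), the derivative of $R$ there maps $z$ to $Sz+O(\eps\|Sz\|)$. Now let $y,y'$ be unit vectors near a common point of $\Sigma$, and put $z=y-y'$ and $z^+=f_t(y)-f_t(y')$. Then $z^+=z+\gamma Sz+O(\gamma\eps\|Sz\|)+o(\|z\|)$, where $o(\cdot)$ refers to $t\to\infty$ and the distances to that point tending to zero. Consequently
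\begin{equation}\label{eq:cone}
(z^+)^TSz^+\ge z^TSz+\tfrac32\gamma\|Sz\|^2-o(\|z\|^2),\qquad
\|z^+\|^2\le\|z\|^2+3\gamma\|z\|\|Sz\|+o(\|z\|^2).
\end{equation}
The same holds with $f$ in place of $f_t$.

\emph{Step 5: the lower eigenspaces attract a null set.} Suppose that $q_k\notin\Sigma$. Then $q_k$ is an eigenvector of $S$ with a positive eigenvalue. Let $s_0$ be the smallest positive eigenvalue of $S$, and put $\cQ(z)=z^TSz-s_0\|z\|^2/100$. We always have $\|Sz\|^2\ge s_0z^TSz$. So $\cQ(z)>0$ implies $s_0\|z\|\le10\|Sz\|$. In particular, two points near $\Sigma$ whose difference has $\cQ(z)>0$ are near each other. For such points and large $t$, \eqref{eq:cone} gives
\[
\cQ(z^+)\ge\cQ(z)+\gamma\|Sz\|^2\ge(1+\gamma s_0)\,\cQ(z).
\]
As $\cQ$ is bounded on chords, two orbits that both stay in a small closed neighborhood of $\Sigma$ from a large time $T$ on must have $\cQ(y_T-y_T')\le0$. On the other hand, $\Sigma\subset q_k^\perp$. If two distinct points near $\Sigma$ lie on one meridian from $q_k$ to $-q_k$, their difference is almost parallel to $q_k$, so it has $\cQ>0$. The set of positions at time $T$ of these orbits therefore meets each meridian at most once. It is null by Fubini's theorem.

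\emph{Step 6: the rate.} For almost every start we now have $\Sigma=\{\pm q_k\}$, and $y_t$ converges to one of these points, say $q_k$. On $q_k^\perp$ we have $\gamma S\preceq-(\alpha\Delta/M)I$. For $z=y-q_k$ small, the seminorm $N(z)=(-z^TSz)^{1/2}$ is equivalent to $\|z\|$, and \eqref{eq:cone} gives
\[
N(f(y)-q_k)^2\le(1-\alpha\Delta/M)\,N(z)^2 .
\]
With the decay of $\|f_t-f\|_\infty$, this proves the stated rate for $y_t$. Estimate \eqref{eq:nodes} transfers it to every node.
\end{proof}

If the errors of a successful run have $\limsup_t(\text{error})^{1/t}=\varrho$, we call $1/\log(1/\varrho)$ its \emph{iterations per digit}.

\begin{corollary}\label{cor:rate}
Let $M\ge3$ and $2\le K\le d$. For every spectrum, $c_3\gamma\mu^{1/(2\nu)}/\lambda_1$ is a safe cap, and this step needs $O(\kappa^{1+1/(2\nu)}/\gamma)$ iterations per digit from almost every start. For the spectrum \eqref{eq:spectrum} with $\mu$ small, every safe cap is $O(\gamma\mu^{1/(2\nu)})$. On the instance $C_i=C/M$ with this spectrum, every step up to a safe cap needs at least $c\,\kappa^{1+1/(2\nu)}/\gamma$ iterations per digit from almost every start. The constants depend only on $\hG$ and $K$.
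\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:safe}, since $\mu\ge1/\kappa$. The second is Theorem~\ref{thm:trap} with $\varphi=\pi/4$ and $\delta=1/10$. For the last, note that $\kappa=1/\mu$ for \eqref{eq:spectrum} when $\mu$ is small. If $C_i=C/M$, all nodes hold the same iterates, and the normalized columns follow a smooth diffeomorphism. Its derivative at a solution is block triangular. One eigenvalue is $1-\alpha\mu/M$, for the direction $q_1$ in column $K$. By the strong stable manifold theorem~\cite{hps}, the orbits that converge at a strictly faster rate lie in a countable union of submanifolds of positive codimension. So almost every start needs at least $cM/(\alpha\mu)$ iterations per digit.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We determined the order of the largest step size that can be guaranteed for FAST-PCA on a fixed network, in terms of $\lambda_1$ and $\lambda_K$. It is much larger than \eqref{eq:old}. But for $K\ge2$ and $M\ge3$ it must shrink like the sixth root of $\lambda_K/\lambda_1$, or the eighth root on equally weighted complete graphs. Beyond that order, a run can settle at a linear rate on a vector that is not a principal component. The sharp dependence on $M$ and $K$ remains open, as does the extension of Theorem~\ref{thm:safe} to exactly orthonormal random starts.

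\appendices

\section{Proof of Lemma~\ref{lem:manifold}}\label{app:manifold}
\emph{The graph transform.} Write \eqref{eq:sys} as $y^+=y+\gamma N_1$ and $\eta^+=A\eta+\gamma N_2$. The maps $N_j(y,\eta;\theta)$ are linear in $\theta$, homogeneous of degree one in $(y,\eta)$, and independent of $W$. They are smooth where $y\ne0$ and $\|\eta\|\le\|y\|/4$, since there $\|x_i\|\ge\frac34\|y\|$. The operator norms of their derivatives have bounds that do not involve $d$.

Put $\theta=\eps_0p$ with $|p|\le1$. Let $\mathcal X$ be the class of $C^5$ maps $\Phi(y,p)$, $y\ne0$, that are positively homogeneous of degree one in $y$ and whose derivatives of orders $0,\dots,5$ in $(y,p)$ have norm at most $\frac14$ on $\|y\|=1$. For $\Phi\in\mathcal X$, the maps $n_j(y,p)=N_j(y,\Phi(y,p);\eps_0p)$ are $O(\eps_0)$ in $C^5$ on $\frac12\le\|y\|\le2$. By homogeneity, $n_1$ is globally $O(\eps_0)$-Lipschitz in $y$. So $g(y,p)=(y+\gamma n_1,p)$ is a diffeomorphism, and $g^{-1}$ differs from the identity by $O(\gamma\eps_0)$ in $C^5$ on $\|y\|=1$. One step of \eqref{eq:sys} maps the graph of $\Phi$ onto the graph of
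\[
\cT\Phi=(A\Phi+\gamma n_2)\circ g^{-1}.
\]
The preimage of a unit vector has norm $1+O(\gamma\eps_0)$. By homogeneity and the chain rule, each derivative of $\cT\Phi$ of order at most five has norm at most $\frac14(1-\gamma/2)+O(\gamma\eps_0)$ on $\|y\|=1$. This is at most $\frac14$ for small $\eps_0$, so $\cT$ preserves $\mathcal X$. The same holds for the transform $\cT_\theta$ with a frozen parameter, acting on functions of $y$ alone.

Let $\Phi,\Phi'$ be homogeneous and $\frac14$-Lipschitz, with $\dd=\|\Phi-\Phi'\|_\infty$. Apply one step with parameters $\theta,\theta'$ to the points of their graphs over a unit vector $y$. The $y$-components of the images differ by $O(\gamma\eps_0\dd+\gamma|\theta-\theta'|)$. The $\eta$-components differ by at most $(1-\gamma/2)\dd$ plus a term of the same order. The image graphs are Lipschitz with constant $O(1)$, and $\|y^+\|=1+O(\gamma\eps_0)$. Hence
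\begin{equation}\label{eq:T}
\|\cT_\theta\Phi-\cT_{\theta'}\Phi'\|_\infty\le(1-\gamma/4)\,\dd+O(\gamma|\theta-\theta'|).
\end{equation}
So $\cT^n0$ converges uniformly to an invariant graph $\Phi$, and by the Arzel\`a--Ascoli theorem it converges in $C^4$.

\emph{Part (a).} On the invariant graph, $\|\eta^+-\eta\|\le\gamma\|R\|/4$. From \eqref{eq:sys},
\[
(\xi^+-\xi)+\tfrac12(\zeta^+-\zeta)=-\Gamma\xi .
\]
Hence $\gamma\|\xi\|\le\|\Gamma\xi\|\le\gamma\|R\|/2$. Also $\|R-\bar H(y)\|=O(|\theta|\,\|\xi\|)=O(|\theta|)\|R\|$. For small $\eps_0$ this gives $\|R\|\le2\|\bar H(y)\|$, and both claims follow.

\emph{Part (b).} Each $H_i$ maps the subspace into itself. Suppose that a graph has the stated property. Then $y\mapsto y+\gamma n_1$ maps the subspace into itself, and also onto itself, being a small Lipschitz perturbation of the identity. So $\cT_\theta$ preserves the property and commutes with restriction. The zero graph has the property, and so does the limit.

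\emph{Part (c).} Take $\Phi_0=0$ and $\Phi_{t+1}=\cT_{\theta_t}\Phi_t$, and let $f_t(y)$ be the normalization of $y+\gamma N_1(y,\Phi_t(y);\theta_t)$. The second bound in \eqref{eq:track} follows from this formula and the first from \eqref{eq:T}. The bound on $\|\Phi_t\|_\infty$ follows from \eqref{eq:T} with $\theta'=0$ and $\Phi'=0$. \qed

\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}
By Lemma~\ref{lem:manifold}(b) we may work in $\spn\{e\}\oplus V$, with coordinates $(u,v)\in\R\times V$. We let $(a,b,D)$ range over all small arrays, without the constraints \eqref{eq:psd}.

\emph{Regularity.} Write $R=(R_U,R_V)$. Since $R_U(0,v)=0$, the quotient $R_0=R_U/u$ is homogeneous of degree zero, is $O(\eps)$, and has $O(1)$ derivatives up to order three on the sphere. Then $\Psi(w)$ is the value at $(1,w)$ of
\[
\frac{R_V-R_0v}{1+\gamma R_0},
\]
which is homogeneous of degree one. So $\sqrt\rho\,\Psi$ and $\partial_w\Psi$ have $O(1)$ derivatives up to order two in $(a,b,D)$, uniformly in $w$.

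Apply Lemma~\ref{lem:manifold}(b) to the span of $y$ and the ranges of the $E_i$. It shows that $\Psi$ takes values in the span of the $b_i$ and the ranges of the $D_i$. In particular $\Psi=0$ when $b=0$ and $D=0$. By Lemma~\ref{lem:manifold}(a), the derivative of $\Psi$ in the direction $D$ at $(a,b,D)=0$ is $\bar Dw$.

\emph{The derivative in $b$.} We claim that the derivative of $\Psi$ in the direction $b$ at $(a,0,0)$ is $F$. For $m\in\R^M$, let $\cL(m)$ be the linear map given by \eqref{eq:sys} in dimension one with $H=m\circ x$. It is affine in $m$, with linear part $\cL'(m)=\cL(m)-\cL(0)$. Eliminating $\zeta$ shows that $(1,\eta)$ is an eigenvector of $\cL(m)$ with eigenvalue $z=1+\gamma\sigma$, $|\sigma|\le\frac14$, exactly when \eqref{eq:scalar} holds and $\zeta=-2(\sigma+\hG)^{-1}\Pi(m\circ(\one+\xi))$.

Set $D=0$. Let $\bu(w)$ and $\bv(w)=w\bu(w)+\bg(w)$ be the $U$- and $V$-components of the state $(y,\Phi(y))$ at $y=(1,w)$. We read the following equations one coordinate of $V$ at a time. The first entries of $\bu$ and $\bg$ are $1$ and $0$. With $r=(r_i(x_i))_i$, one step gives $\bu^+=\cL(-r)\bu$ and $\bv^+=\cL(-r)\bv+\cL'(b)\bu$. Computing $\bv^+-w\bu^+$ and using the invariance of the graph, we get
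\begin{equation}\label{eq:inv}
u^+\big[(w^+-w)\,\bu(w^+)+\bg(w^+)\big]=\cL(-r)\,\bg(w)+\cL'(b)\,\bu(w).
\end{equation}
At $b=0$, all blocks of the state are multiples of $y$. So $\bg\equiv0$, $w^+=w$ and $r=\rho a$, and $\bu$ is the above eigenvector of $\cL=\cL(-\rho a)$, with $u^+=z$. Differentiating \eqref{eq:inv} at $b=0$ in the direction $b$ gives
\[
z\dot w^+\,\bu+(z-\cL)\dot\bg=\cL'(b)\bu .
\]
Differentiating the eigenvalue equation with respect to $m$ in the direction $b$ gives
\[
\dot z\,\bu+(z-\cL)\dot\bu=\cL'(b)\bu .
\]
Both $\dot\bg$ and $\dot\bu$ have first entry zero, and such an equation has at most one solution. Indeed, suppose that $\varsigma\bu+(z-\cL)(0,\eta)=0$ for a scalar $\varsigma$. The first entry gives $\varsigma=O(\gamma\eps\|\eta\|)$. The other entries then give $\|(I-A)\eta\|=O(\gamma\eps\|\eta\|)$. Since $\|A\|\le1-\gamma/2$, this forces $\eta=0$ and $\varsigma=0$. Hence $\dot w^+=\dot z/z=\gamma\psi'(-\rho a)b$, as claimed.

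\emph{The remainder.} By Taylor's theorem, $\sqrt\rho\,\Omega$ and $Z(D):=\partial_w\Omega$ are $O(|b|^2)$ at $D=0$ and are $O(\eps)$-Lipschitz in $D$. This proves the first bound.

For the second, let $D^{[j]}$ keep only the $j$ largest eigenvalues of each $D_i\succeq0$. The range of $Z(D^{[j]})$ lies in the span of the $b_i$ and the ranges of the $D_i^{[j]}$, so its rank is at most $M(j+1)$. Hence, for $j\ge0$, all singular values of $Z(D)$ after the first $M(j+1)$ are at most
\[
\|Z(D)-Z(D^{[j]})\|=O(\eps)\sum_i\lambda_{j+1}(D_i).
\]
The first $M$ singular values are $O(|b|^2+\eps|D|)$. Summing in groups of $M$ gives $\|Z(D)\|_*=O(|b|^2+\eps\tr\bar D)$. \qed

\section{Proof of Lemma~\ref{lem:expand}}\label{app:expand}
Put $L=(\sigma+\hG)^{-2}\Pi$ and $n_j=\langle m,\hG^{-j}\Pi m\rangle$. Solving the second equation of \eqref{eq:scalar} for $\xi$ gives $\sigma=\bar m/(1-\Xi)$, where
\[
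\Xi=\big\langle m,(I-\sigma L\operatorname{diag}(m))^{-1}Lm\big\rangle=\langle m,Lm\rangle+\sigma\langle m,(Lm)^2\rangle+O(|m|^5).
\]
In particular $\sigma=\bar m+O(|m|^3)$. Expanding $L$ in $\sigma$, we obtain
\begin{equation}\label{eq:sigma}
\sigma=\bar m+\bar mn_2-2\bar m^2n_3+\Big[3\bar m^3n_4+\bar m^2\big\langle m,(\hG^{-2}\Pi m)^2\big\rangle+\bar mn_2^2\Big]+O(|m|^6).
\end{equation}
This holds on a complex ball, so it may be differentiated. In a direction $b$ with $\bar b=0$, the mean $\bar m$ is constant and $n_j$ has derivative $2\langle m,\hG^{-j}b\rangle$. Also $\psi'=\sigma'/(1+\gamma\sigma)$. In each case below we finally set $m=-a$.

\emph{Case $\nu=3$.} From \eqref{eq:sigma},
\[
\sigma'(m)b=2\bar m\langle m,\hG^{-2}b\rangle-4\bar m^2\langle m,\hG^{-3}b\rangle+O(|m|^4|b|).
\]
Take $\chi=1/(1+\gamma\sigma)$.

\emph{Case $\nu=4$.} Here $\hG=\Pi$, all $n_j$ equal $n=\langle m,\Pi m\rangle$, and $\langle m,(\Pi m)^2\rangle=\bar mn+\langle\one,(\Pi m)^3\rangle$. So
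\[
\sigma'(m)b=2\bar m\,(1-2\bar m+4\bar m^2+2n)\langle m,b\rangle+3\bar m^2\langle(\Pi m)^2,b\rangle+O(|m|^5|b|).
\]
Take $\chi=(1-2\bar m+4\bar m^2+2n)/(1+\gamma\sigma)$.

\emph{Case $M=2$.} Now $\one^\perp$ is a line and $\Pi(m\circ\xi)=\bar m\xi$. So \eqref{eq:scalar} reduces to
\[
\sigma=\bar m+\frac{\sigma n}{(1+\sigma)^2-\sigma\bar m}.
\]
By the implicit function theorem, $\sigma=\bar m\,\phi(\bar m,n)$ for an analytic function $\phi$ with $\partial_n\phi(0,0)=1$. Hence $\sigma'(m)b=2\bar m\,\partial_n\phi\,\langle m,b\rangle$ exactly. Take $\chi=\partial_n\phi/(1+\gamma\sigma)$ and $\cE=0$. \qed

\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}
Let $k<K$ and $S=Q\bar G-(\eps\lambda_k/M)I$. By \eqref{eq:spectrum}, $S\preceq-c\eps I$ on $q_k^\perp$. For a unit vector $y=q_k+z$ we have $\bar H(y)=Sz+O(\eps\|z\|^2)$. Lemma~\ref{lem:manifold}(a) then gives
\[
f(y)-q_k=z+\gamma Sz+O\big(\gamma\eps\|z\|(\eps+\|z\|)\big).
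\]
Therefore
\begin{equation}\label{eq:local}
\|f(y)-q_k\|\le(1-c\gamma\eps)\|y-q_k\|\qquad\text{whenever }\|y-q_k\|\le c .
\end{equation}
Define
\[
\mathcal A_k=\gamma\eps\sum_{t\ge T}\max_i\|\tx_{i,k}^{(t)}-q_k\|\quad(k<K),\qquad
\mathcal B_k=\eps+\sum_{p<k}\mathcal A_p\quad(k\le K).
\]
We show by induction that $\mathcal B_k=O(\delta'+\eps)$. This is clear for $k=1$. For column $k$, the definition of $\theta_t$ gives $\gamma\sum_{t\ge T}|\theta_t-\theta|=O(\mathcal B_k)$. Since $\dd_T=O(\eps)$, summing \eqref{eq:track} gives
\begin{equation}\label{eq:sums}
\gamma\sum_{t\ge T}\dd_t=O(\mathcal B_k),\qquad \sum_{t\ge T}\|f_t-f\|_\infty=O(\mathcal B_k).
\end{equation}
If $k<K$ and $\delta'+\eps$ is small, the orbit therefore never leaves the range of \eqref{eq:local}. Summing \eqref{eq:local} along it yields
\[
\gamma\eps\sum_{t\ge T}\|\ty_k^{(t)}-q_k\|=O(\delta'+\mathcal B_k).
\]
By \eqref{eq:nodes} and \eqref{eq:sums}, $\mathcal A_k=O(\delta'+\mathcal B_k)$, which completes the induction. The claimed bound is \eqref{eq:sums} for $k=K$. Linear convergence passes from each column to the next through \eqref{eq:track}, \eqref{eq:local} and \eqref{eq:nodes}. \qed

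\begin{thebibliography}{99}

\bibitem{fastpca}
A.~Gang and W.~U. Bajwa, ``FAST-PCA: A fast and exact algorithm for distributed principal component analysis,'' arXiv:2108.12373, 2021.

\bibitem{next}
P.~Di~Lorenzo and G.~Scutari, ``NEXT: In-network nonconvex optimization,'' \emph{IEEE Trans. Signal Inform. Process. Netw.}, vol.~2, no.~2, pp.~120--136, 2016.

\bibitem{quli}
G.~Qu and N.~Li, ``Harnessing smoothness to accelerate distributed optimization,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, no.~3, pp.~1245--1260, 2018.

\bibitem{krasulina}
T.~P. Krasulina, ``Method of stochastic approximation in the determination of the largest eigenvalue of the mathematical expectation of random matrices,'' \emph{Autom. Remote Control}, pp.~215--221, 1970.

\bibitem{sanger}
T.~D. Sanger, ``Optimal unsupervised learning in a single-layer linear feedforward neural network,'' \emph{Neural Netw.}, vol.~2, no.~6, pp.~459--473, 1989.

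\bibitem{deepca}
H.~Ye and T.~Zhang, ``DeEPCA: Decentralized exact PCA with linear convergence rate,'' \emph{J. Mach. Learn. Res.}, vol.~22, no.~238, pp.~1--27, 2021.

\bibitem{aguie}
P.~Agui\'e, M.~Even, and L.~Massouli\'e, ``Improved analysis of the accelerated noisy power method with applications to decentralized PCA,'' arXiv:2602.03682, 2026.

\bibitem{chen}
S.~Chen, A.~Garcia, M.~Hong, and S.~Shahrampour, ``Decentralized Riemannian gradient descent on the Stiefel manifold,'' arXiv:2102.07091, 2021.

\bibitem{sun}
Y.~Sun, S.~Chen, A.~Garcia, and S.~Shahrampour, ``Retraction-free decentralized non-convex optimization with orthogonal constraints,'' arXiv:2405.11590, 2024.

\bibitem{daneshmand}
A.~Daneshmand, G.~Scutari, and V.~Kungurtsev, ``Second-order guarantees of distributed gradient algorithms,'' arXiv:1809.08694, 2018.

\bibitem{sidorenko}
G.~Sidorenko and J.~Thunberg, ``Attracting rotations obstruct almost-global consensus on spheres over strongly connected graphs,'' arXiv:2610.28341, 2026.

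\bibitem{hps}
M.~W. Hirsch, C.~C. Pugh, and M.~Shub, \emph{Invariant Manifolds}, Lecture Notes in Mathematics, vol.~583. Springer, 1977.

\bibitem{carnevale}
G.~Carnevale and G.~Notarstefano, ``Nonconvex distributed optimization via LaSalle and singular perturbations,'' \emph{IEEE Control Syst. Lett.}, vol.~7, 2023.

\bibitem{koloskova}
A.~Koloskova, T.~Lin, and S.~U. Stich, ``An improved analysis of gradient tracking for decentralized machine learning,'' arXiv:2202.03836, 2022.

\bibitem{alghunaim}
S.~A. Alghunaim and K.~Yuan, ``A unified and refined convergence analysis for non-convex decentralized learning,'' \emph{IEEE Trans. Signal Process.}, vol.~70, 2022.

\bibitem{rantzer}
A.~Rantzer, ``A dual to Lyapunov's stability theorem,'' \emph{Syst. Control Lett.}, vol.~42, no.~3, pp.~161--168, 2001.

\bibitem{karabacak}
\"O.~Karabacak, R.~Wisniewski, and J.-J. Leth, ``On the almost everywhere stability of discrete-time dynamical systems,'' arXiv:1609.07539, 2016.

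\end{thebibliography}
\end{document}
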